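\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vecl}{\operatorname{vecl}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rd}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A square-root lower bound for Newton-type inversion of the
generalized Fisher transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In benchmarks, Newton-type algorithms recover a correlation
matrix from its generalized Fisher transformation with a handful of
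eigendecompositions, even close to singularity. We show that no
comparable worst-case guarantee is possible. The result covers all
exact-arithmetic algorithms built from matrix products, matrix
functions, and elementwise operations, exact Newton steps included, but
not algorithms that break the symmetry between variables by pivoting or
by random vectors. For large $n$ and $\Delta$, there is an $n\times n$
correlation matrix with log condition number at most $\Delta$ and largest
eigenvalue at most $25$ for which they need at least a constant times
$\min(\Delta^{1/2}/\log^{2}\Delta,\ n^{1/3}/\log^{4/3}n)$ sequential
rounds to find every correlation to within $1/4$. The exponent $1/2$ is
sharp when the largest eigenvalue is bounded: given the two bounds, a
method that never uses the Hessian reaches error $\epsilon$ with
$O\{\Delta^{1/2}\log(n\Delta/\epsilon)\}$ eigendecompositions. The
construction also gives a lower bound of order $n^{1/3}/\log^{4/3}n$ for
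the same class of algorithms, which contains the usual interior-point
methods, on the Max-Cut semidefinite program.
\end{abstract}

\section{Introduction}\label{sec:intro}

A non-singular $n\times n$ correlation matrix $C$ is determined by
$z=\gamma(C)=\vecl(\log C)$, the below-diagonal part of its matrix
logarithm, and every real vector of that length arises in this way
\citep{AH21}. Returning from $z$ to $C$ amounts to finding the missing
diagonal. If $A[x]$ denotes the symmetric matrix with off-diagonal part
$z$ and diagonal $x$, then $C=e^{A[x^{\ast}]}$, where $x^{\ast}$ is the
unique minimizer of the convex function
\[
f(x)=\tr e^{A[x]}-\one'x,\qquad \nabla f(x)=\diag(e^{A[x]})-\one
\]
\citep{Zwiernik,AH26}.

\citet{AH26} measure the cost of this problem in eigendecompositions. In
their benchmarks $\log_{10}\cond(C)$ ranges from about $1$ to $46$. The
median count of the fixed-point iteration GFT-FP rises from $15$ to
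$1{,}008$, while that of their Newton hybrid GFT-FP+N stays between $5$
and $14$. The rates they prove are local, and the numbers invite a global
question. Can some method of this kind, perhaps with a better line search
or a continuation in $z$, guarantee a count that is polylogarithmic in
$n$ and in $\log\cond(C)$?

Existing theory does not settle this. The same convex program is the
entropic regularization of the Max-Cut semidefinite program
\citep{Lindsey}, for which \citet{CaiLindsey} give iteration bounds that
are polynomial in the inverse accuracy. Oracle lower bounds for
second-order methods \citep{ASS} rely on hiding the objective, whereas
here $z$ specifies it completely. Lower bounds for interior-point methods
in linear programming restrict the search directions \citep{ToddYe} or
use very large coefficients \citep{AGV}.

We answer the question in the negative for all exact-arithmetic
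algorithms composed of matrix products, matrix functions, and elementwise
operations. Scalar decisions are free, and a full eigendecomposition or
linear solve takes a bounded number of rounds (Section~\ref{sec:model}).
Pivoting and random vectors are excluded. For large $n$ and $\Delta$,
there is a $C$ with $\lambda_{\max}(C)\leq25$ and $\log\cond(C)\leq\Delta$
on which the number of rounds must exceed
\begin{equation}\label{eq:main}
J(n,\Delta)=c\min\Big\{\frac{\Delta^{1/2}}{\log^{2}\Delta},\
\frac{n^{1/3}}{\log^{4/3}n}\Big\},
\end{equation}
with $c>0$ a universal constant, before all correlations are correct to
within $1/4$ (Theorem~\ref{thm:lower}). The bound requires no
complexity-theoretic assumption. It also holds for the usual stopping
rule at tolerance $1/n$ (Corollary~\ref{cor:stop}), and its second term
holds for the Max-Cut program (Corollary~\ref{cor:sdp}).
Theorem~\ref{thm:upper} shows that the exponent $1/2$ is attained without
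the Hessian when $\lambda_{\max}(C)$ is bounded. For unrestricted
$\lambda_{\max}(C)$ we only place the exponent between $1/2$ and $1$.

The method of proof comes from graph isomorphism. Matrix computations of
this type are no stronger than Weisfeiler--Leman refinement
\citep{Brijder,Geerts}, and on graphs of the kind introduced by
\citet{CFI} that refinement needs many rounds to tell two vertices apart
\citep{Furer}, even if each round may use arbitrarily long matrix products
\citep{LPS}. Such round bounds have recently been applied to symmetric
algebraic circuits \citep{DDPS}, and \citet{QianMorris} study which
refinements determine the solution of a semidefinite program. These
results concern exact distinctions, and an approximation algorithm can
ignore a distinction that is numerically small. Our contribution is a
family in which the hidden distinction decides a correlation of order
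one, although the log condition number is only about the square of the
number of rounds.

\section{Rounds of matrix operations}\label{sec:model}

We work with $n\times n$ matrices and store a vector $x$ as $\diag(x)$.
Two operations are free: transposition, and elementwise maps, which send
$M^{1},\ldots,M^{p}$ to the matrix with elements
$\varphi(M^{1}_{ij},\ldots,M^{p}_{ij})$ for some function $\varphi$.
Linear combinations, Hadamard products, and the diagonal part $I\circ M$
are examples. Let $\Rd_0(z)$ be the closure of $\{I,\one\one',A[0]\}$
under the free operations. Let $\Rd_{j+1}(z)$ be the closure of the set
consisting of $\Rd_j(z)$, all products of two of its members, and all
polynomials in one of its members. The members of $\Rd_j(z)$ are said to
be computable in $j$ \emph{rounds}.

The functions $\varphi$ and the polynomials may depend on $z$ in any way.
Eigenvalues, step lengths, mixing coefficients, and branching decisions
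therefore cost nothing. Inverses, exponentials, and the spectral
projectors of a symmetric matrix are polynomials in that matrix
\citep[Ch.~1]{Higham}, so each takes one round. If
$A[x]=\sum_a\lambda_aP_a$ is the spectral decomposition, the Hessian
\[
H=\int_0^1e^{sA[x]}\circ e^{(1-s)A[x]}ds
=\sum_{a,b}(P_a\circ P_b)\int_0^1e^{s\lambda_a+(1-s)\lambda_b}ds
\]
is then free, as are the diagonal and quadrature preconditioners of
\citet{AH26}. Conjugate gradients for $H\delta=b$, started at zero with
preconditioner $M$, return a polynomial in $M^{-1}H$ applied to $M^{-1}b$.
This takes a bounded number of rounds, however many products are used.
Consequently one outer iteration of GFT-FP, GFT-FP+N, exact Newton,
Broyden's method, Anderson acceleration, or limited-memory BFGS takes a
bounded number of rounds, line search included. So does a tangent
predictor step along the path $tz$, $0\leq t\leq1$.

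We next describe a symmetry that such computations can destroy only
slowly. Suppose that the index set is partitioned into blocks $\Omega_v$,
that block $v$ belongs to a layer $t(v)\geq1$, and that certain pairs of
blocks in consecutive layers are declared adjacent. The additive group
$\Gamma=\mathbb{F}_2^{k}$ acts on each block, trivially in layer one. Each
block $v$ labels its neighbours $w$ by distinct nonzero vectors
$a_{vw}\in\Gamma$. For $t\geq1$, a pair $(\tau,\tau')\in\Gamma^{2}$ is
\emph{$t$-admissible} for $(v,w)$ if
\begin{itemize}\itemsep1pt
\item $\tau=0$ when $t(v)\leq t$, and $\tau'=0$ when $t(w)\leq t$;
\item $\tau=\tau'$ when $v=w$;
\item $a_{vw}\cdot\tau=a_{wv}\cdot\tau'$ when $v$ and $w$ are adjacent.
\end{itemize}
A matrix $M$ is \emph{$t$-blind} if
$M_{\tau\omega,\tau'\omega'}=M_{\omega\omega'}$ for all $v,w$, all
$\omega\in\Omega_v$ and $\omega'\in\Omega_w$, and all $t$-admissible
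$(\tau,\tau')$. In particular, its diagonal blocks beyond layer $t$ are
invariant under $\Gamma$. It is immediate that $I$ and $\one\one'$ are
$1$-blind, that a $t$-blind matrix is $(t+1)$-blind, and that the free
operations preserve $t$-blindness.

\begin{proposition}\label{prop:blind}
The product of two $t$-blind matrices is $(t+1)$-blind. A polynomial of
degree at most $2^{b}$ in a $t$-blind matrix is $(t+b)$-blind.
\end{proposition}

\begin{proof}
Let $M,N$ be $t$-blind and let $(\tau,\tau')$ be $(t+1)$-admissible for
$(v,w)$. For every block $u$ we find $\tau_u$ such that $(\tau,\tau_u)$ is
$t$-admissible for $(v,u)$ and $(\tau_u,\tau')$ is $t$-admissible for
$(u,w)$. Take $\tau_v=\tau$ and $\tau_w=\tau'$. For any other $u$ with
$t(u)\leq t$ take $\tau_u=0$. This works because a neighbour of $u$ lies
in a layer at most $t+1$, so its shift is zero. For the remaining $u$ we
must satisfy at most two equations,
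$a_{uv}\cdot\tau_u=a_{vu}\cdot\tau$ and
$a_{uw}\cdot\tau_u=a_{wu}\cdot\tau'$. They coincide if $v=w$, and
otherwise they are solvable because two distinct nonzero vectors in
$\Gamma$ are linearly independent. Now
\[
(MN)_{\tau\omega,\tau'\omega'}
=\sum_u\sum_{\chi\in\Omega_u}M_{\tau\omega,\tau_u\chi}N_{\tau_u\chi,\tau'\omega'}
=(MN)_{\omega\omega'} .
\]
For the second claim, each power up to $2^{b}$ is the identity, the matrix
itself, or a product of two powers up to $2^{b-1}$, and induction applies.
\end{proof}

This is a direct form of the pebble-game arguments of \citet{CFI} and
\citet{Furer}, with the logarithmic overhead for long products used by
\citet{LPS}. Pairwise independence plays a similar part in integrality
gaps \citep{BGMT}.

\section{A hard correlation matrix}\label{sec:hard}

Fix an integer $k\geq40$ and put
\[
m=2^{k},\qquad q=m/2,\qquad r=q-1,\qquad T=\lfloor r/100\rfloor .
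\]
There are $T$ layers of $r$ blocks each, and any two blocks in consecutive
layers are adjacent. Fix a nonzero $h\in\Gamma$. A block labels its
neighbours in the next layer by the $r$ nonzero vectors with $a\cdot h=0$.
It labels those in the preceding layer by $r$ of the $q$ vectors with
$a\cdot h=1$.

Each block will hold a nonnegative vector $\pi$ on $\Gamma$ and share the
Fourier coefficient $\hat\pi(a)=\sum_s(-1)^{a\cdot s}\pi_s$ with the
neighbour labelled $a$. If the coefficients it receives are close to one,
then so is $\pi_0-\pi_h$, and the inequality $\pi_h\geq0$ forces the
coefficients it passes on to be close to one on average. The relative loss
per layer is of order $1/q$, so the signal crosses all $T$ layers. By
Proposition~\ref{prop:blind}, an algorithm can follow it only a few layers
at a time.

\subsection{A sparse linear system}

To keep the equations sparse we spell out the fast Walsh--Hadamard
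transform. For $1\leq j\leq k$ and $i\in\Gamma$, let $i[b]$ be $i$ with
its $j$th bit set to $b$, and define the orthogonal matrix $U_j$ by
\[
(U_j\xi)_i=2^{-1/2}\{\xi_{i[0]}+(-1)^{i_j}\xi_{i[1]}\},
\qquad\text{so that}\quad U_k\cdots U_1\pi=m^{-1/2}\hat\pi .
\]
Every block has nonnegative \emph{mass variables} $\pi_s$, $s\in\Gamma$,
and nonnegative auxiliary variables $p^{\sigma}_{j,i}$, with
$0\leq j\leq k$, $i\in\Gamma$, and $\sigma=\pm$. Its equations are
\begin{gather}
\pi_s+p^{-}_{0,s}=1,\qquad \tfrac12(p^{+}_{0,s}+p^{-}_{0,s})=1,
\label{eq:level0}\\
\frac{\sqrt2\,p^{-\sigma}_{j,i}+p^{\sigma}_{j-1,i[0]}
+p^{\sigma(-1)^{i_j}}_{j-1,i[1]}}{2+\sqrt2}=1\qquad(1\leq j\leq k),
\label{eq:butterfly}
\end{gather}
for all $s$, $i$, and $\sigma$. Blocks in layer one have the further
equation $\pi_0=1$. For adjacent $v,w$ and each $\sigma$, we identify the
variable $p^{\sigma}_{k,a_{vw}}$ of $v$ with the variable
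$p^{\sigma}_{k,a_{wv}}$ of $w$. Write the whole system as $Bp=\one$, with
equations indexed by $e$ and variables of both kinds by $y$.

The system has a nonnegative solution $p^{\circ}$. In every block take
$\pi^{\circ}$ to be the unit mass at $0$, set
$\xi^{\circ}_j=U_j\cdots U_1\pi^{\circ}$, and let
$p^{\pm}_{j,i}=1\pm\xi^{\circ}_{j,i}$. Each $\xi^{\circ}_j$ is a unit
vector, and the identifications hold because
$\xi^{\circ}_k=m^{-1/2}\one$.

\subsection{Embedding in correlation matrices}

The rows of our matrices are indexed by pairs $\omega=(e,\zeta)$, where
$\zeta$ assigns a sign to each variable occurring in equation $e$. Let
$\Omega_v$ consist of the pairs whose equation belongs to $v$. The total
number of indices is $n_0=rT(16k+8)m+2r<km^{3}$. For each variable $y$
define $F_y\in\R^{n_0}$ by
\[
F_y(e,\zeta)=\zeta_yB_{ey}^{1/2}\quad\text{if $y$ occurs in $e$},
\qquad F_y(e,\zeta)=0\quad\text{otherwise}.
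\]
Summation over signs shows that these vectors are mutually orthogonal.
Inspection of \eqref{eq:level0} and \eqref{eq:butterfly} shows that $F_y$
has at most $24$ nonzero elements and that $\nu_y=\|F_y\|^{2}$ lies in
$[3,11]$. For a mass variable, $F_y$ has four nonzero elements, each
$\pm1$, and $\nu_y=4$, except that $\nu_y=6$ for $\pi_0$ in layer one. Let
$P$ be the orthogonal projector on the span of the $F_y$, and let
$\Pi=I-P$. Since $Bp^{\circ}=\one$, the positive semidefinite matrix
$C^{\circ}=\sum_yp^{\circ}_yF_yF_y'$ has unit diagonal.

In a block beyond layer one, let $\tau\in\Gamma$ act on the variables by
\[
\pi_s\mapsto\pi_{s+\tau},\qquad
p^{\sigma}_{j,i}\mapsto p^{\sigma'}_{j,i'},\qquad
i'=i+\tau_{>j},\quad \sigma'=\sigma(-1)^{i_1\tau_1+\cdots+i_j\tau_j},
\]
where $\tau_{>j}$ is $\tau$ with its first $j$ bits set to zero. This
permutes the equations \eqref{eq:level0}. It also sends equation
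$(j,i,\sigma)$ of \eqref{eq:butterfly} to equation $(j,i',\sigma')$.
Indeed, the input with index $i[b]$ and sign $\sigma(-1)^{bi_j}$ goes to
the one with index $i'[b+\tau_j]$ and sign $\sigma'(-1)^{(b+\tau_j)i_j}$.
Carrying the signs $\zeta$ along gives an action on $\Omega_v$ with
$F_{\tau y}(\tau\omega)=F_y(\omega)$ for $\omega\in\Omega_v$.

\begin{lemma}\label{lem:input}
If $\alpha_y$ depends only on $\nu_y$ and on whether $y$ is a mass
variable, then $\alpha I+\sum_y\alpha_yF_yF_y'$ is $1$-blind for every
$\alpha\in\R$.
\end{lemma}

\begin{proof}
The action preserves the equations of a block and maps shared variables to
shared variables. Hence it preserves $\nu_y$ and $\alpha_y$, and the
diagonal blocks are invariant. For adjacent $v,w$, only the two shared
variables contribute to block $(v,w)$, and they have the same $\alpha_y$.
A shift $\tau$ of $v$ swaps them if $a_{vw}\cdot\tau=1$ and fixes them
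otherwise. An admissible pair therefore swaps them on both sides or on
neither. All other blocks vanish.
\end{proof}

For a positive semidefinite $X$ with unit diagonal, define
\begin{equation}\label{eq:read}
p_y=F_y'XF_y/\nu_y^{2}\geq0,\qquad \eta=\tr(\Pi X).
\end{equation}
Write $\pi_{v,s}$ for the resulting values of the mass variables of block
$v$, and put $\mu_v=\sum_s\pi_{v,s}$ and $\mu=\sum_v\mu_v$.

\begin{lemma}\label{lem:signal}
If $\mu\leq12rT$ and $\eta\leq1/(100k)$, then some block $v$ in layer $T$
has $\pi_{v,0}-\pi_{v,h}>1/2$. Consequently every $(T-1)$-blind matrix $M$
satisfies $\max_{i,j}|M_{ij}-X_{ij}|>1/4$.
\end{lemma}

\begin{proof}
Reversing the sign $\zeta_y$ in every equation that contains $y$ is a
permutation of the indices. It sends $F_y$ to $-F_y$ and fixes the other
vectors. Averaging $X$ over the group generated by these permutations does
not change \eqref{eq:read}, so for the first claim we may assume that
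$F_y'XF_{y'}=0$ for $y\neq y'$. Then $PXP=\sum_yp_yF_yF_y'$, and row
$(e,\zeta)$ of $PX^{1/2}$ has length $(Bp)_e^{1/2}$. The rows of $X^{1/2}$
have length one, so the triangle inequality gives
\[
\sum_e\{(Bp)_e^{1/2}-1\}^{2}\leq\|\Pi X^{1/2}\|_F^{2}=\eta\leq1 .
\]
Thus $\rho=Bp-\one$ satisfies $\|\rho\|\leq3\eta^{1/2}\leq0.3k^{-1/2}$.

Fix a block $v$ and put $\xi_{j,i}=(p^{+}_{j,i}-p^{-}_{j,i})/2$. Let
$\rho_{v,0}$ collect the residuals of \eqref{eq:level0}, and $\rho_{v,j}$
those of \eqref{eq:butterfly} at level $j$. Subtracting the two equations
in \eqref{eq:level0}, and the two signs in \eqref{eq:butterfly}, gives
\[
\|\xi_0-\pi_v\|\leq2\|\rho_{v,0}\|,\qquad
\|\xi_j-U_j\xi_{j-1}\|\leq2\|\rho_{v,j}\| .
\]
Since the $U_j$ are orthogonal,
$\|\xi_k-m^{-1/2}\hat\pi_v\|\leq2\sum_j\|\rho_{v,j}\|$. With
$\varepsilon_v(a)=|\hat\pi_v(a)-m^{1/2}\xi_{k,a}|$, the Cauchy--Schwarz
inequality and $rT\leq r^{2}/100$ now yield
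\begin{equation}\label{eq:errors}
\sum_{v,a}\varepsilon_v(a)\leq2m\{(k+1)rT\}^{1/2}\|\rho\|\leq0.13\,qr .
\end{equation}
For adjacent blocks the shared variables give
$|\hat\pi_v(a_{vw})-\hat\pi_w(a_{wv})|
\leq\varepsilon_v(a_{vw})+\varepsilon_w(a_{wv})$.

Orthogonality of characters gives
\[
\sum_{a\neq0,\ a\cdot h=0}\hat\pi_v(a)=q(\pi_{v,0}+\pi_{v,h})-\mu_v,\qquad
\sum_{a\cdot h=1}\hat\pi_v(a)=q(\pi_{v,0}-\pi_{v,h}).
\]
The first sum runs over the labels of the next layer. The second runs over
the labels of the preceding layer and one more, whose term is at least
$-\mu_v$. Put $\Sigma_t^{\pm}=q\sum_{t(v)=t}(\pi_{v,0}\pm\pi_{v,h})$.
Summing over the adjacent pairs $v,w$ in layers $t$ and $t+1$, we obtain
\[
\Sigma^{-}_{t+1}\geq\Sigma^{+}_t-\sum_{t(u)\in\{t,t+1\}}\mu_u
-\sum_{v,w}\{\varepsilon_v(a_{vw})+\varepsilon_w(a_{wv})\}.
\]
Nonnegativity gives $\Sigma_t^{+}\geq\Sigma_t^{-}$, so these inequalities
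can be chained. Each $\mu_u$ is then used at most twice and each
$\varepsilon_v(a)$ at most once. The equations $\pi_0=1$ give
$\Sigma_1^{+}\geq qr(1-\|\rho\|)\geq0.95\,qr$, and $2\mu\leq0.24\,qr$. By
\eqref{eq:errors},
\[
\Sigma_T^{-}\geq(0.95-0.24-0.13)\,qr>qr/2,
\]
which proves the first claim.

Let $F$ and $\tilde F$ be the vectors of $\pi_0$ and $\pi_h$ in the block
just found. The shift $h$ carries one to the other, so
$F'MF=\tilde F'M\tilde F$, whereas $F'XF-\tilde F'X\tilde F>8$. Each of
these quadratic forms is a signed sum of $16$ elements, so
$32\max_{i,j}|M_{ij}-X_{ij}|>8$.
\end{proof}

\subsection{The input and its inverse}

Let $\bar p_y=m^{-2}$ for mass variables and $\bar p_y=1$ otherwise, and
define
\begin{equation}\label{eq:A0}
A_0=\sum_y\log(\nu_y\bar p_y)\frac{F_yF_y'}{\nu_y}-\beta\Pi,\qquad
\beta=66r^{2}k^{2}.
\end{equation}
The hard input is $z=\vecl(A_0)$. To analyse it we use the relative
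entropy and its scalar version,
\[
\D(X\|Y)=\tr(X\log X-X\log Y-X+Y),\qquad \kl(a,b)=a\log(a/b)-a+b,
\]
both of which are nonnegative.

\begin{lemma}\label{lem:solution}
The matrix $C=\gamma^{-1}(z)$ satisfies the hypotheses of
Lemma~\ref{lem:signal}. Moreover, $\lambda_{\max}(C)\leq25$ and
$\log\cond(C)\leq116m^{2}k^{2}$.
\end{lemma}

\begin{proof}
Since $\log C-A_0$ is diagonal and $C^{\circ}$ has the same diagonal as
$C$,
\[
\D(C^{\circ}\|e^{A_0})-\D(C\|e^{A_0})=\D(C^{\circ}\|C)\geq0 .
\]
The matrices $C^{\circ}$ and $A_0$ commute, and
$\D(C^{\circ}\|e^{A_0})=\sum_y\nu_y\kl(p^{\circ}_y,\bar p_y)+e^{-\beta}\tr\Pi$.
The mass variables of a block contribute at most
$6(2\log m-1+1/m)\leq12\log m$. Its auxiliary variables contribute at most
$22(k+1)$, because $\kl(1\pm\xi,1)\leq\xi^{2}$ and each $\xi^{\circ}_j$ is
a unit vector. Hence $\D(C\|e^{A_0})\leq32krT$.

Take an orthonormal eigenbasis of $A_0$ that contains the vectors
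$F_y/\nu_y^{1/2}$. Let $a_l$ be the eigenvalues of $A_0$, and $c_l$ the
diagonal elements of $C$ in this basis. Jensen's inequality gives
$\D(C\|e^{A_0})\geq\sum_l\kl(c_l,e^{a_l})$, in which variable $y$
contributes $\nu_y\kl(p_y,\bar p_y)$. We drop the auxiliary variables and
use $\kl(a,b)\geq\lambda a-be^{\lambda}$, with $\lambda=\log m$ for the
mass variables and $\lambda=\beta/2$ on the range of $\Pi$. This gives
\[
4(\mu\log m-rT)+\beta\eta/2-n_0e^{-\beta/2}\leq32krT .
\]
Thus $4\mu k\log2+\beta\eta/2\leq33krT$. It follows that $\mu\leq12rT$ and
$\eta\leq66krT/\beta\leq1/(100k)$.

The sign reversals in the proof of Lemma~\ref{lem:signal} preserve $A_0$,
and by uniqueness they preserve $C$. So $PCP$ is diagonal in the basis
$F_y$. Its eigenvalues $F_y'CF_y/\nu_y$ are at most $24$, since $F_y$ has
at most $24$ nonzero elements and $|C_{ij}|\leq1$. In the spectral norm,
\[
\|C\|\leq\|C^{1/2}PC^{1/2}\|+\|C^{1/2}\Pi C^{1/2}\|\leq24+\eta\leq25 .
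\]
Finally write $\log C=A_0+\diag(b)$, so that
$b_i=(C\log C)_{ii}-(CA_0)_{ii}$. The first term is nonnegative by
Jensen's inequality. The second is at most
$(C^{2})_{ii}^{1/2}\|A_0\|\leq5\beta$ in absolute value. Therefore
$\log C\succeq-6\beta I$ and
$\log\cond(C)\leq6\beta+\log25\leq116m^{2}k^{2}$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ in \eqref{eq:main} with the following
property. For all sufficiently large $n$ and $\Delta$, there is an
$n\times n$ correlation matrix $C$ with $\lambda_{\max}(C)\leq25$ and
$\log\cond(C)\leq\Delta$ such that every matrix $M$ computable from
$\gamma(C)$ in at most $J(n,\Delta)+1$ rounds satisfies
\[
\max_{i,j}|M_{ij}-C_{ij}|>1/4 .
\]
\end{theorem}

\begin{proof}
Let $k$ be the largest integer for which $m=2^{k}$ satisfies
$km^{3}\leq n$ and $116m^{2}k^{2}\leq\Delta$. For large $n$ and $\Delta$
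we have $k\geq40$. One of the two inequalities fails at $k+1$, so
$J(n,\Delta)\leq m/(1000k)$ if $c$ is small enough.

Let $C$ be the direct sum of the matrix in Lemma~\ref{lem:solution} and an
identity matrix of order $n-n_0$. The spectral bounds are unchanged. Treat
the added indices as one more block in layer one, without neighbours. By
Lemma~\ref{lem:input} the matrix $A[0]$ is $1$-blind, and hence so is every
member of $\Rd_0(z)$.

Every computable matrix commutes with the permutations of the added
indices. It therefore acts as a scalar on the vectors that are supported
on those indices and sum to zero, and it preserves their orthogonal
complement, of dimension $n_0+1$. Its minimal polynomial has degree at most
$n_0+2$, so any polynomial in it can be taken to have degree at most
$n_0+1\leq2^{4k}$. By Proposition~\ref{prop:blind}, every member of
$\Rd_j(z)$ is $(1+4kj)$-blind. For $j\leq m/(1000k)+1$ we have
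$1+4kj\leq T-1$, and Lemmas~\ref{lem:signal} and~\ref{lem:solution} give
the conclusion.
\end{proof}

In particular, on this input GFT-FP+N and exact Newton need at least a
constant times $J(n,\Delta)$ outer iterations in exact arithmetic. This
count does not include conjugate-gradient products or trial points in line
searches. No choice of step lengths or forcing tolerances avoids it.

The entropy entered only through Lemma~\ref{lem:solution}, and a linear
objective can take its place.

\begin{corollary}\label{cor:sdp}
For some $c>0$ and all sufficiently large $n$, there is a positive
semidefinite $W$ with $\|W\|=1$ and the following property. Every feasible
point of the program
\[
\min\{\tr(WX):X\succeq0,\ \diag(X)=\one\}
\]
that is computable from $I$, $\one\one'$, and $W$ in at most
$cn^{1/3}/\log^{4/3}n$ rounds exceeds the optimal value by more than
$c/\log n$.
\end{corollary}

\begin{proof}
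Choose the largest $k$ with $km^{3}\leq n$, and put $\kappa=1200krT$. Let
$\kappa W=\kappa\Pi+\sum_yF_yF_y'/\nu_y^{2}$, with the sum over the mass
variables, and pad with zeros. Then $\|W\|=1$, the matrix $W$ is $1$-blind
by Lemma~\ref{lem:input}, and $\kappa\tr(WX)=\mu+\kappa\eta$. This
quantity equals $rT$ at $C^{\circ}\oplus I$. If it is at most $12rT$, then
Lemma~\ref{lem:signal} with $M=X$ shows that $X$ is not $(T-1)$-blind. As
in the proof of Theorem~\ref{thm:lower}, a feasible point computed in
$m/(1000k)$ rounds is therefore suboptimal by more than
$11rT/\kappa=11/(1200k)$.
\end{proof}

An iteration of the interior-point method of \citet{HRVW} consists of a
few products and inverses and a linear solve with a Hadamard product, so
it takes a bounded number of rounds. Corollary~\ref{cor:sdp} thus applies
to this method with any step-size rule, and to any other search direction
assembled from these operations, provided the starting point is computed
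within the model.

\section{Global growth and upper bounds}\label{sec:upper}

Throughout this section $C=\gamma^{-1}(z)$ is any correlation matrix with
$\lambda_{\max}(C)\leq\Lambda$ and $\log\cond(C)\leq\Delta$, where
$\Delta\geq1$. Its logarithm has diagonal $x^{\ast}$ in the box
$K=[-\Delta,0]^{n}$, by Jensen's inequality and
$\log C\succeq-\Delta I$. Let $\phi$ agree with the exponential up to
$\log(2\Lambda)$ and continue along its tangent from there, and put
\[
f_{\Lambda}(x)=\tr\phi(A[x])-\one'x .
\]
This function is convex, with $f_{\Lambda}\leq f$ and
$f_{\Lambda}(x^{\ast})=f(x^{\ast})$.

\begin{proposition}\label{prop:growth}
Let $x\in\R^{n}$, $\delta=x-x^{\ast}$, and $g=\nabla f(x)$. Then
\begin{itemize}
\item[(i)] $f_{\Lambda}(x)-f(x^{\ast})\geq
(32\Delta)^{-1}\sum_i\min(\delta_i^{2},\Delta^{2})$;
\item[(ii)] if $\|g\|_{\infty}\leq1/2$, then
$\max_{i,j}|(e^{A[x]})_{ij}-C_{ij}|\leq13\Delta^{1/2}\|g\|$.
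\end{itemize}
\end{proposition}

\begin{proof}
For $a\geq0$ and $b>0$ we have
\begin{equation}\label{eq:hell}
(a^{1/2}-b^{1/2})^{2}\leq\kl(a,b)\leq
\{2+\log_{+}(a/b)\}(a^{1/2}-b^{1/2})^{2}.
\end{equation}
To see this, put $u=(a/b)^{1/2}$. The left inequality is
$\log u\geq1-1/u$. The right one follows from
$\log(1/u)\geq(1/u-1)-(1/u-1)^{2}/2$ when $u\leq1$, and from
$\log u\leq(u^{2}-1)/(2u)$ when $u\geq1$. Both $\D(X\|Y)$ and
$\|X^{1/2}-Y^{1/2}\|_F^{2}$ are sums of the corresponding scalar
expressions over pairs of eigenvalues, weighted by the squared inner
products of the eigenvectors. So \eqref{eq:hell} carries over to matrices,
with $a/b$ replaced by $\lambda_{\max}(X)/\lambda_{\min}(Y)$.

For $\|\theta\|_{\infty}\leq1$, let $S=\diag(\one+\theta)^{1/2}$ and
$X=SCS$. Then $\diag(X)=\one+\theta$ and
$\|X\|\leq2\|C\|\leq2\Lambda$. We use the inequality of \citet{AY}, which
states that $\||M|-|N|\|_F^{2}\leq2\|M-N\|_F^{2}$ for square matrices,
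where $|M|=(M'M)^{1/2}$. With $M=C^{1/2}S$ and $N=C^{1/2}$ it gives
\[
\D(X\|C)\leq(\Delta+3)\|X^{1/2}-C^{1/2}\|_F^{2}
\leq2(\Delta+3)\sum_i(S_{ii}-1)^{2}\leq8\Delta\|\theta\|^{2}.
\]
For $0\leq a\leq2\Lambda$ we have $\phi(t)\geq at-a\log a+a$. The same
weighting of pairs of eigenvalues gives
$\tr\phi(A[x])\geq\tr(A[x]X-X\log X+X)$. Substituting
$A[x]=\log C+\diag(\delta)$ and $f(x^{\ast})=n-\one'x^{\ast}$, we find
\begin{equation}\label{eq:growth}
f_{\Lambda}(x)-f(x^{\ast})\geq\theta'\delta-\D(X\|C)
\geq\theta'\delta-8\Delta\|\theta\|^{2}.
\end{equation}
The choice
$\theta_i=\operatorname{sign}(\delta_i)\min(|\delta_i|,\Delta)/(16\Delta)$
proves (i).

For (ii), let $E=e^{A[x]}$ and $G=f(x)-f(x^{\ast})$, and note that
$G=\D(C\|E)$. Convexity gives $G\leq g'\delta$, and \eqref{eq:growth} with
$\theta=2g$ gives $G\geq2G-32\Delta\|g\|^{2}$. Hence
$\|E^{1/2}-C^{1/2}\|_F^{2}\leq G\leq32\Delta\|g\|^{2}$. The elements of
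$C$ and $E$ are inner products of rows of $C^{1/2}$ and $E^{1/2}$. These
rows have lengths $1$ and at most $(3/2)^{1/2}$, respectively, and
$\{1+(3/2)^{1/2}\}32^{1/2}<13$.
\end{proof}

Comparisons like \eqref{eq:hell} between relative entropy and Hellinger
distance are standard; see \citet{FO} for a matrix version. \citet{AH26}
quote from a companion paper a lower bound on the Hessian in terms of the
spectral spread, and part (i) is a global counterpart for the objective.
Part (ii) connects Theorem~\ref{thm:lower} with their stopping rule.

\begin{corollary}\label{cor:stop}
For the input constructed in Theorem~\ref{thm:lower}, every $x$ computable
in at most $J(n,\Delta)$ rounds has
$\|\diag(e^{A[x]})-\one\|_{\infty}>1/n$.
\end{corollary}

\begin{proof}
Otherwise $\|g\|\leq n^{-1/2}\leq(km^{3})^{-1/2}$. By
Lemma~\ref{lem:solution} and Proposition~\ref{prop:growth}(ii), every
element of $e^{A[x]}$ is then within $13(116k/m)^{1/2}<1/4$ of the
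corresponding element of $C$. But $e^{A[x]}$ takes only one more round,
which contradicts Theorem~\ref{thm:lower}.
\end{proof}

Part (i) leads to a matching algorithm. It applies the accelerated
gradient method of \citet{Nesterov}, with restarts, to $f_{\Lambda}$. We
write $[x]_K$ for the elementwise truncation of $x$ to $K$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{The capped momentum algorithm.} Input $z$, $\Lambda$, $\Delta$.
Set $x=0$ and $N=\lceil23(\Lambda\Delta)^{1/2}\rceil$, and repeat the
following cycle.
\begin{enumerate}\itemsep1pt
\item Set $x_0=y_1=x$ and $t_1=1$.
\item For $j=1,\ldots,N$: eigendecompose $A[y_j]$, form
$E_j=\min(e^{A[y_j]},2\Lambda)$ by capping the eigenvalues, and set
\begin{gather*}
x_j=y_j-\frac{\diag(E_j)-\one}{2\Lambda},\qquad
t_{j+1}=\frac{1+(1+4t_j^{2})^{1/2}}{2},\\
y_{j+1}=x_j+\frac{t_j-1}{t_{j+1}}(x_j-x_{j-1}).
\end{gather*}
\item Set $x\leftarrow[x_N]_K$.
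\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:upper}
Suppose that the bounds $\Lambda$ and $\Delta$ are given, and let
$0<\epsilon<1$.
\begin{itemize}
\item[(i)] The capped momentum algorithm reaches
$\|e^{A[x]}-C\|\leq\epsilon$ after
\[
\big\lceil23(\Lambda\Delta)^{1/2}\big\rceil
\big\lceil\log_2(3\Lambda\Delta n^{1/2}/\epsilon)\big\rceil
\]
eigendecompositions.
\item[(ii)] Whatever the value of $\Lambda$, the truncated fixed-point
iteration $x\leftarrow[x-\log\diag(e^{A[x]})]_K$, started at
$-\Delta\one$, reaches the same accuracy after
$O\{\Delta\log(n\Delta/\epsilon)\}$ eigendecompositions.
\end{itemize}
Each eigendecomposition and its update take one round.
\end{theorem}

\begin{proof}
The identity
$e^{A[x]}-C=\int_0^1e^{sA[x]}\diag(\delta)C^{1-s}ds$ shows that
$\|e^{A[x]}-C\|\leq\Lambda\|\delta\|e^{\|\delta\|}$. It therefore suffices
to reach $\|\delta\|\leq\epsilon/(3\Lambda)$.

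(i) The scalar function $\phi'$ is $2\Lambda$-Lipschitz, so the
corresponding matrix function is $2\Lambda$-Lipschitz in the Frobenius
norm. Hence $\nabla f_{\Lambda}(x)=\diag\{\phi'(A[x])\}-\one$ is
$2\Lambda$-Lipschitz. For a convex function with $L$-Lipschitz gradient,
the iteration in step~2 with step length $1/L$ has objective error at most
$2L\|x_0-x^{\ast}\|^{2}/(N+1)^{2}$ \citep[Theorem~4.4]{BT}. Since
$x^{\ast}\in K$, Proposition~\ref{prop:growth}(i) gives
\[
\|[x_N]_K-x^{\ast}\|^{2}\leq32\Delta\{f_{\Lambda}(x_N)-f(x^{\ast})\}
\leq\frac{128\Lambda\Delta}{N^{2}}\|x_0-x^{\ast}\|^{2}
\leq\tfrac14\|x_0-x^{\ast}\|^{2}.
\]
Each cycle halves the error, which is initially at most $\Delta n^{1/2}$.

(ii) Let $x\in K$ and $d=\diag(e^{A[x]})$. As in \citet{AH26}, the
Golden--Thompson inequality gives
$f(u)\leq\sum_i(d_ie^{u_i-x_i}-u_i)$, with equality at $u=x$. The next
iterate $x^{+}$ minimizes the right side over $K$. Let
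$\alpha=1/(66\Delta)$. We compare $x^{+}$ with the point $u\in K$ that has
$u_i=x_i-\alpha\delta_i$ when $g_i\delta_i>0$ and $u_i=x_i$ otherwise. Put
$Q=\sum_i(g_i\delta_i)_{+}$. By convexity and
Proposition~\ref{prop:growth}(i),
$Q\geq f(x)-f(x^{\ast})\geq\|\delta\|^{2}/(32\Delta)$. On the coordinates
that move, $d_i\delta_i^{2}\leq\delta_i^{2}+\Delta g_i\delta_i$. Using
$e^{-t}\leq1-t+t^{2}$ for $|t|\leq1$, we get
\[
f(x^{+})-f(x)\leq-\alpha Q+\alpha^{2}(\|\delta\|^{2}+\Delta Q)
\leq-\frac{Q}{132\Delta}\leq-\frac{f(x)-f(x^{\ast})}{132\Delta}.
\]
At the starting point $A[x]\preceq\log C$, so
$f(x)-f(x^{\ast})\leq n\Delta$. After $j$ steps, therefore,
$\|\delta\|^{2}\leq32n\Delta^{2}e^{-j/(132\Delta)}$. The claim follows
because we may always take $\Lambda=n$.
\end{proof}

Fix $\Lambda\geq25$, let $n\geq\Delta^{3/2}$ be polynomial in $\Delta$, and
let $1/n\leq\epsilon\leq1/4$. Theorems~\ref{thm:lower}
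and~\ref{thm:upper} then determine the optimal worst-case number of
rounds: it is $\Delta^{1/2}$ up to powers of $\log\Delta$. In this regime,
exact Hessians and exact linear solves can improve on a gradient method
with momentum by logarithmic factors at most.

\section{Discussion}\label{sec:discussion}

The lower bound is asymptotic. We have not optimized its constants, and
the instances are far larger than those in any benchmark, so it does not
conflict with the small counts reported by \citet{AH26}. It shows that
those counts cannot be explained by a theorem that assumes only bounds on
the dimension and the spectrum of $C$. An explanation must use further
properties of the inputs. The theorem also rests on exact symmetry. Random
vectors, pivoting, the selection of individual eigenvectors from a
repeated eigenspace, and rounding errors all lie outside the model. If the
output of a covered algorithm after $J(n,\Delta)$ rounds is continuous in
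$z$ at the hard input, however, the error exceeds $1/4$ on an open set of
inputs.

Two gaps remain. First, when $\lambda_{\max}(C)$ grows with $n$, as it does
in factor models, we have the lower bound with exponent $1/2$ in $\Delta$
but a nearly dimension-free upper bound only with exponent one. Second,
Corollary~\ref{cor:sdp} has exponent $1/3$ in $n$, whereas the classical
guarantee for interior-point methods has exponent $1/2$. Our construction
uses about $q^{2}$ indices in each of about $q$ layers, up to logarithmic
factors, so closing the second gap from below by this method would require
thinner layers.

\begin{thebibliography}{99}

\bibitem[Allamigeon et~al.(2022)]{AGV}
Allamigeon, X., Gaubert, S., and Vandame, N. (2022). No self-concordant
barrier interior point method is strongly polynomial. arXiv:2201.02186.

\bibitem[Araki and Yamagami(1981)]{AY}
Araki, H. and Yamagami, S. (1981). An inequality for Hilbert--Schmidt
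norm. \emph{Communications in Mathematical Physics}, 81:89--96.

\bibitem[Archakov and Hansen(2021)]{AH21}
Archakov, I. and Hansen, P.~R. (2021). A new parametrization of
correlation matrices. \emph{Econometrica}, 89:1699--1715.

\bibitem[Archakov and Hansen(2026)]{AH26}
Archakov, I. and Hansen, P.~R. (2026). Fast inversion of the generalized
Fisher transformation of correlation matrices. arXiv:2609.19028.

\bibitem[Arjevani et~al.(2019)]{ASS}
Arjevani, Y., Shamir, O., and Shiff, R. (2019). Oracle complexity of
second-order methods for smooth convex optimization. \emph{Mathematical
Programming}, 178:327--360.

\bibitem[Beck and Teboulle(2009)]{BT}
Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding
algorithm for linear inverse problems. \emph{SIAM Journal on Imaging
Sciences}, 2:183--202.

\bibitem[Benabbas et~al.(2012)]{BGMT}
Benabbas, S., Georgiou, K., Magen, A., and Tulsiani, M. (2012). SDP gaps
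from pairwise independence. \emph{Theory of Computing}, 8:269--289.

\bibitem[Brijder et~al.(2019)]{Brijder}
Brijder, R., Geerts, F., Van den Bussche, J., and Weerwag, T. (2019). On
the expressive power of query languages for matrices. \emph{ACM
Transactions on Database Systems}, 44.

\bibitem[Cai et~al.(1992)]{CFI}
Cai, J.-Y., F\"urer, M., and Immerman, N. (1992). An optimal lower bound
on the number of variables for graph identification. \emph{Combinatorica},
12:389--410.

\bibitem[Cai and Lindsey(2025)]{CaiLindsey}
Cai, Y. and Lindsey, M. (2025). Non-Euclidean dual gradient ascent for
entropically regularized linear and semidefinite programming.
arXiv:2506.09711.

\bibitem[Dawar et~al.(2026)]{DDPS}
Dawar, A., Dwivedi, P., Pago, B., and Seppelt, T. (2026). Depth
hierarchies for symmetric algebraic circuits. arXiv:2611.23541.

\bibitem[Flammia and O'Donnell(2024)]{FO}
Flammia, S.~T. and O'Donnell, R. (2024). Quantum chi-squared tomography
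and mutual information testing. \emph{Quantum}, 8:1381.

\bibitem[F\"urer(2001)]{Furer}
F\"urer, M. (2001). Weisfeiler--Lehman refinement requires at least a
linear number of iterations. In \emph{Proceedings of ICALP 2001}, pages
322--333.

\bibitem[Geerts(2021)]{Geerts}
Geerts, F. (2021). On the expressive power of linear algebra on graphs.
\emph{Theory of Computing Systems}, 65:179--239.

\bibitem[Helmberg et~al.(1996)]{HRVW}
Helmberg, C., Rendl, F., Vanderbei, R.~J., and Wolkowicz, H. (1996). An
interior-point method for semidefinite programming. \emph{SIAM Journal on
Optimization}, 6:342--361.

\bibitem[Higham(2008)]{Higham}
Higham, N.~J. (2008). \emph{Functions of Matrices: Theory and
Computation}. SIAM.

\bibitem[Lichter et~al.(2019)]{LPS}
Lichter, M., Ponomarenko, I., and Schweitzer, P. (2019). Walk refinement,
walk logic, and the iteration number of the Weisfeiler--Leman algorithm.
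arXiv:1905.03008.

\bibitem[Lindsey(2023)]{Lindsey}
Lindsey, M. (2023). Fast randomized entropically regularized semidefinite
programming. arXiv:2303.12133.

\bibitem[Nesterov(1983)]{Nesterov}
Nesterov, Y. (1983). A method of solving a convex programming problem with
convergence rate $O(1/k^{2})$. \emph{Soviet Mathematics Doklady},
27:372--376.

\bibitem[Qian and Morris(2026)]{QianMorris}
Qian, C. and Morris, C. (2026). On the expressive power of GNNs to solve
linear SDPs. arXiv:2604.27786.

\bibitem[Todd and Ye(1996)]{ToddYe}
Todd, M.~J. and Ye, Y. (1996). A lower bound on the number of iterations
of long-step primal-dual linear programming algorithms. \emph{Annals of
Operations Research}, 62:233--252.

\bibitem[Zwiernik(2025)]{Zwiernik}
Zwiernik, P. (2025). Entropic covariance models. \emph{Annals of
Statistics}, 53.

\end{thebibliography}

\end{document}
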